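# A Kantorovich-type Theorem for Generalized Equations with Convex Sets of Linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the inclusion $f(x)+F(x)\ni0$, the Kantorovich-type theorem of Cibulka, Dontchev, Preininger, Roubal and Veliov requires a single linear operator to approximate $f$ near each iterate, with a relative error below the reciprocal of the metric regularity constant. We show that in superreflexive spaces this operator can be replaced by a given bounded convex set of operators of arbitrary diameter, provided that the associated partial linearizations are uniformly regular. A relaxed Newton iteration then converges r-linearly under a sharp bound on the initial residual which does not involve the diameter. Neither semismoothness nor compactness is assumed. For singletons we recover the earlier convergence results in all Banach spaces, whereas the extension to convex sets fails in $\ell_1$. If the solver of the linearized inclusions may return any point allowed by the regularity estimate, then a uniform rate forces the domain to be superreflexive, and in $\ell_p$, $1<p\le2$, our bound on the cost of halving the residual has the optimal order in the diameter.

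**Key Words.** Newton's method, generalized equation, metric regularity, Kantorovich theorem, generalized Jacobian, superreflexive space.

**AMS Subject Classification (2020)** 49J53, 49J52, 65J15, 46B20.

## 1 Introduction

Kantorovich [15] showed that convergence of Newton's method can be certified near the starting point, without knowing in advance that a solution exists. Bartle [3] allowed the derivative to be evaluated away from the current iterate, and Qi and Sun [19, Theorem 3.3] treated nonsmooth equations. Cibulka, Dontchev, Preininger, Roubal and Veliov [4] carried these results over to the generalized equation

$$f(x)+F(x)\ni0. \tag{1}$$

Here and below $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is continuous, and $F:X\rightrightarrows Y$ has closed graph. Their iteration is

$$f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1})\ni0, \tag{2}$$

where the bounded linear operator $A_k$ may depend on $x_0,\dots,x_k$.

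**Theorem 1.1** ([4, Theorem 2.2]). *Let $y_0\in f(x_0)+F(x_0)$, $a,b,\kappa>0$, $\delta\ge0$ and $\omega:[0,a]\to[0,\delta]$. Suppose that the following hold for all $k$ and all $x_1,\dots,x_k\in\mathbb B_a(x_0)$:*

*(A1) $\kappa\delta<1$ and $\|y_0\|<(1-\kappa\delta)\min\{a/\kappa,b\}$;*

*(A2) $f(x_0)+A_k(\cdot-x_0)+F$ is metrically regular at $x_0$ for $y_0$ with constant $\kappa$ and neighborhoods $\mathbb B_a(x_0)$, $\mathbb B_b(y_0)$;*

*(A3) $\|f(x)-f(x_k)-A_k(x-x_k)\|\le\omega(\|x-x_k\|)\|x-x_k\|$ for all $x\in\mathbb B_a(x_0)$.*

*Then, for each $\alpha\in(\kappa\delta,1)$, some sequence satisfying (2) converges to a solution $\bar x\in\operatorname{int}\mathbb B_a(x_0)$ of (1), with $\|x_k-\bar x\|<\alpha^ka$ and $\operatorname{dist}(0,f(x_k)+F(x_k))\le\alpha^k\|y_0\|$. The convergence is r-superlinear if $\omega(\xi)\to0$ as $\xi\to0$, and r-quadratic if $\omega(\xi)\le L\xi$.*

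The main restriction is that one operator must fit $f$ with an error $\delta<1/\kappa$. For smooth $f$ this can be arranged by taking short steps. At a kink it cannot, because the error does not decrease with the step length. The authors of [4] discuss this difficulty at the end of their Section 3, and ask how far their theorem is from the conventional local theory for nonsmooth functions.

Other semilocal results for (1) use a Lipschitz or majorant condition on the derivative [2, 10], or Newton maps [16]. Roubal [21] recently proved a semilocal theorem for the semismooth* Newton method, in which the product of a regularity bound and a one-step error modulus must be less than one. Ralph's path search [20] damps the steps, but relies on first-order approximations of $f$. Local convergence with set-valued approximations is studied in [1].

A second line of work approximates $f$ by a convex set of operators, each of which yields a regular linearization. It includes Clarke's inverse function theorem [7, Section 7.1], Ioffe's prederivatives [12], and the results for generalized equations in [13, 5, 6]. These theorems establish solvability and regularity. To our knowledge, they have no counterpart giving a Newton-type iteration with a rate for a general Lipschitz $f$ and a general closed-graph $F$.

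Theorem 2.3 and Corollary 2.6 below provide one. The operator $A_k$ is replaced by a bounded convex set of uniformly regular linearizations, and $\delta$ measures only the distance from the increments of $f$ to those predicted by this set. Thus $\delta$ can be zero for a function with arbitrarily large kinks. In superreflexive spaces, the size of the set affects the speed of convergence but not the bound on $\|y_0\|$. In return, the steps must be relaxed and the sets must be available to the method.

Section 3 applies the theorem to Clarke's generalized Jacobian in finite dimensions, and gives an example to which Theorem 1.1 does not apply with any choice of operators. Section 4 shows what the theorem requires of the space $X$.

Several ingredients are borrowed. Moving the right-hand side along a segment is the usual Newton homotopy, as in [20]. Doubling the variable and penalizing the gap is standard in nonsmooth calculus. The separation step is in the spirit of Goldstein [11], and the term "null step" comes from bundle methods. The lower bounds use a resisting oracle in the manner of Nemirovski and Yudin [17]. A related link between Banach space geometry and complexity is known in online learning [22].

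Our notation follows [8]. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$, and $\mathcal L(X,Y)$ is the space of bounded linear operators. A closed-graph mapping $G$ with $y_0\in G(x_0)$ is *metrically regular* at $x_0$ for $y_0$, with constant $\kappa$ and neighborhoods $U$ and $W$, if

$$\operatorname{dist}(x,G^{-1}(w))\le\kappa\operatorname{dist}(w,G(x))\quad\text{for all }(x,w)\in U\times W.$$

The infimum of such $\kappa$ over all neighborhoods is the regularity modulus.

Let $p\in(1,2]$ and $p'=p/(p-1)$. A space is *$p$-smooth with constant $K\ge1$* if

$$\|x+h\|^p\le\|x\|^p+p\langle Jx,h\rangle+K\|h\|^p\quad\text{for all }x,h, \tag{3}$$

where the functional $Jx$ satisfies $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. Inequality (3) holds for some $K$ exactly when the modulus of smoothness is $O(\tau^p)$ [23]. Hence a $p$-smooth space is reflexive, and it is also smooth for every smaller exponent above one. Hilbert spaces are 2-smooth with $K=1$, and $\ell_p$ is $p$-smooth. By Pisier's theorem [18], every superreflexive space has an equivalent norm which is $p$-smooth for some $p\in(1,2]$.

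## 2 Main theorem

Fix $x_0\in X$, a nonzero $y_0\in f(x_0)+F(x_0)$, and constants $a,\kappa>0$, $\delta\ge0$ and $b,\rho\in(0,\infty]$. Our condition on the initial residual is

**(H1)** $\kappa\delta<1$ and $\|y_0\|<(1-\kappa\delta)\,a/\kappa$.

Let $S$ be the segment joining $0$ and $y_0$, and put

$$U_z=\mathbb B_a(x_0)\cap\mathbb B_\rho(z),\qquad G_{z,A}(x)=f(z)+A(x-z)+F(x).$$

**Definition 2.1.** A nonempty convex set $\mathcal T\subset\mathcal L(X,Y)$ is a *model at* $z\in\mathbb B_a(x_0)$ if it has the following two properties.

**(H2)** If $A\in\mathcal T$, $x\in U_z$, $v\in G_{z,A}(x)$, $\operatorname{dist}(w,S)\le b$ and $\kappa\|w-v\|\le\rho$, then there is $x'\in G_{z,A}^{-1}(w)$ with $\|x'-x\|\le\kappa\|w-v\|$.

**(H3)** $\displaystyle\inf_{A\in\mathcal T}\|f(x)-f(z)-A(x-z)\|\le\delta\|x-z\|$ for all $x\in U_z$.

Property (H2) follows from the metric regularity inequality, with any constant below $\kappa$, on the indicated sets. The radii $b$ and $\rho$ may be arbitrarily small. Unlike (A3), property (H3) allows the operator to depend on $x$.

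We treat two cases.

**(I)** The spaces $X,Y$ are arbitrary, and every $z\in\mathbb B_a(x_0)$ has a model consisting of one operator.

**(II)** The spaces $X,Y$ are $p$-smooth with constant $K$. There are $\bar A\in\mathcal L(X,Y)$ and $D\ge0$ such that every $z\in\mathbb B_a(x_0)$ has a model contained in $\mathbb B_D(\bar A)$.

In case (II), no relation between $D$ and the other constants is assumed.

**Parameters.** Using (H1), choose $\theta$ with

$$\kappa\|y_0\|/a<\theta<1-\kappa\delta. \tag{4}$$

In case (I), put $t=1$ and $\eta=\min\{\|y_0\|,\rho/\kappa\}$. In case (II), put $\eta=\min\{\|y_0\|,\rho/\kappa,b/2\}$ and

$$\varepsilon=\frac{1-\kappa\delta-\theta}{3},\qquad \mu=\frac{1+\kappa D}{\kappa\,\varepsilon^{1/p'}},\qquad \sigma=(2K)^{1-p'}\Big(\frac{\varepsilon}{1+\kappa D}\Big)^{p'},\qquad t=\frac{\varepsilon\sigma}{p'}. \tag{5}$$

Then $t\le\sigma\le\varepsilon<1/3$ and $\kappa\delta+\varepsilon<1$. Direct substitution gives

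$$\kappa\mu\ge1+\kappa D,\qquad D+\delta+\frac{\varepsilon}{\kappa}\le\mu\varepsilon^{1/p'}\le\mu,\qquad 2K(\kappa\mu)^p\sigma^{p-1}=\varepsilon. \tag{6}$$

In both cases, define a scalar majorant $m_k$ and right-hand sides $w_k\in S$ by

$$m_0=\|y_0\|,\qquad \eta_k=\min\{m_k,\eta\},\qquad m_{k+1}=m_k-\theta t\eta_k,\qquad w_k=(m_k-\eta_k)\frac{y_0}{\|y_0\|}.$$

Since $\eta_k\ge m_k\eta/\|y_0\|$, and since $m_k-\eta_k=\max\{m_k-\eta,0\}$ is nonincreasing, we have

$$0<m_k\le\Big(1-\frac{\theta t\eta}{\|y_0\|}\Big)^k\|y_0\|,\qquad \|w_k-w_{k+1}\|=\eta_{k+1}-(1-\theta t)\eta_k. \tag{7}$$

For $k\ge k_0:=\lceil(\|y_0\|-\eta)/(\theta t\eta)\rceil$ we have $w_k=0$ and $m_{k+1}=(1-\theta t)m_k$.

**The iteration.** We keep a point $z_k$ at which $f$ is evaluated, and a pair $(x_k,u_k)\in\operatorname{gph}F$. Start with $z_0=x_0$ and $u_0=y_0-f(x_0)$, and put

$$g_k=x_k-z_k,\qquad r_k=f(z_k)+\bar Ag_k+u_k-w_k,\qquad V_k=\big(\|r_k\|^p+\mu^p\|g_k\|^p\big)^{1/p}.$$

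In case (I) we always take $z_k=x_k$, so the terms containing $g_k$ are omitted and $V_k=\|r_k\|$.

A *Newton step with the operator $A$* selects any $(x_{k+1},u_{k+1})\in\operatorname{gph}F$ such that

$$A(x_{k+1}-x_k)+u_{k+1}-u_k=-tr_k,\qquad \|x_{k+1}-x_k\|\le\kappa t\|r_k\|. \tag{8}$$

This amounts to solving one partially linearized inclusion.

In case (I), choose a model $\{A_k\}$ at $x_k$ and make a Newton step with $A_k$. This is (2) with $w_k$ in place of $0$.

In case (II), choose a model $\mathcal T_k\subset\mathbb B_D(\bar A)$ at $z_k$ and define

$$\zeta_k(A)=\mu^pJg_k-(A-\bar A)^*Jr_k\in X^*,\qquad c_k=(\delta+\varepsilon/\kappa)V_k^{p-1}.$$

- If $\|\zeta_k(A)\|\le c_k$ for some $A\in\mathcal T_k$, make a Newton step with such an $A$ and put $z_{k+1}=z_k$.
- Otherwise make a *null step*. Choose a unit vector $d\in X$ with $\langle\zeta_k(A),d\rangle\ge c_k$ for all $A\in\mathcal T_k$, and put $z_{k+1}=z_k+\sigma\kappa V_kd$ and $(x_{k+1},u_{k+1})=(x_k,u_k)$.

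In Hilbert spaces, the test amounts to finding the element of least norm in the closure of the convex set $\zeta_k(\mathcal T_k)$. In a null step, this element can be normalized to give $d$.

The following lemma contains the main estimate. We write $\tilde V_{k+1}$ for the value of $V_{k+1}$ computed with $w_k$ in place of $w_{k+1}$.

**Lemma 2.2.** *In case (II), suppose that $V_k\le\eta$, $x_k\in\mathbb B_a(x_0)$ and $\mathbb B_{\sigma\kappa V_k}(z_k)\subset\mathbb B_a(x_0)$. Then the step can be performed, and each of its possible outcomes satisfies $\tilde V_{k+1}\le(1-\theta t)V_k$.*

**Proof.** We drop the index $k$, except in $w_k$, and write $\tilde V$ for $\tilde V_{k+1}$. By (6),

$$\|g\|\le V/\mu\le\kappa V\le\rho,\qquad \|r\|+(D+\delta)\|g\|\le2V. \tag{9}$$

In particular, $x\in U_z$. Since $1-p\theta t\le(1-\theta t)^p$, it suffices to prove that $\tilde V^p\le(1-p\theta t)V^p$.

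*Newton step.* Let $A\in\mathcal T$ satisfy $\|\zeta(A)\|\le c$, and put $B=A-\bar A$. The point $v=f(z)+Ag+u$ belongs to $G_{z,A}(x)$. Let

$$w=v-tr=w_k+(1-t)r+Bg.$$

By (9), $\operatorname{dist}(w,S)\le2V\le b$. Also $\kappa\|w-v\|\le\kappa V\le\rho$. Hence (H2) provides a solution of (8).

The test and (6) give

$$\mu^p\|g\|^{p-1}\le D\|r\|^{p-1}+c\le\mu\varepsilon^{1/p'}V^{p-1}.$$

Dividing by $\mu$ and raising to the power $p'$, we obtain $\mu^p\|g\|^p\le\varepsilon V^p$. Therefore

$$\|r\|^p\ge(1-\varepsilon)V^p. \tag{10}$$

Take any solution of (8) and let $s=x_{k+1}-x_k$. The step replaces $r$ by $r-tr-Bs$ and $g$ by $g+s$. Moreover,

$$\|s\|\le\kappa tV,\qquad \|tr+Bs\|\le(1+\kappa D)tV\le\kappa\mu tV.$$

Apply (3) in both spaces, and then use (10), (6) and $t\le\sigma$:

$$\begin{aligned}
\tilde V^p&\le V^p-pt\|r\|^p+p\langle\zeta(A),s\rangle+2K(\kappa\mu tV)^p\\
&\le\big[1-pt(1-\varepsilon)+pt(\kappa\delta+\varepsilon)+t\varepsilon\big]V^p\\
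&\le\big[1-pt(1-\kappa\delta-3\varepsilon)\big]V^p=(1-p\theta t)V^p.
\end{aligned}$$

*Null step.* Here $V>0$, since otherwise $\zeta(A)=0$ and the test is passed. The convex set $\zeta(\mathcal T)$ does not meet the ball of radius $c>0$ about the origin of $X^*$. The separation theorem and the reflexivity of $X$ provide the vector $d$.

Put $\tau=\sigma\kappa V\le\rho$. Then $z+\tau d\in U_z$. The step replaces $g$ by $g-\tau d$ and $r$ by $r+h$, where

$$h=f(z+\tau d)-f(z)-\tau\bar Ad.$$

By (H3) and (6), $\|h\|\le(D+\delta)\tau\le\mu\tau$. By (H3) and the choice of $d$,

$$\begin{aligned}
\langle Jr,h\rangle&\le\tau\sup_{A\in\mathcal T}\langle(A-\bar A)^*Jr,d\rangle+\delta\tau V^{p-1}\\
&\le\tau\mu^p\langle Jg,d\rangle-\tau c+\delta\tau V^{p-1}=\tau\mu^p\langle Jg,d\rangle-\sigma\varepsilon V^p.
\end{aligned}$$

Thus (3) and (6) yield

$$\tilde V^p\le V^p-p\sigma\varepsilon V^p+2K(\mu\tau)^p=\big[1-(p-1)\sigma\varepsilon\big]V^p=(1-pt)V^p.$$

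As $\theta<1$, the required estimate follows. □

**Theorem 2.3.** *Assume (H1), let $\theta$ satisfy (4), and suppose that (I) or (II) holds. Then the iteration can be continued indefinitely. For all permitted choices of models, operators and steps, the points $x_k$ and $z_k$ stay in $\operatorname{int}\mathbb B_a(x_0)$ and converge to a solution $\bar x\in\operatorname{int}\mathbb B_a(x_0)$ of (1), and*

$$\|x_k-\bar x\|\le\frac{\kappa}{\theta}\,m_k,\qquad \operatorname{dist}(0,f(x_k)+F(x_k))\le2m_k\qquad\text{for all }k. \tag{11}$$

*In particular, the convergence is r-linear with asymptotic factor at most $1-\theta t$.*

*In case (I), the factor 2 in (11) can be omitted. If in that case the operators $A_k$ also satisfy the inequality in (A3) on $U_{x_k}$, with a function $\omega$ such that $\omega(\xi)\to0$ as $\xi\to0$, then the convergence is q-superlinear. If $\omega(\xi)\le L\xi^\beta$ with $\beta\in(0,1]$, its q-order is at least $1+\beta$.*

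**Proof.** We prove by induction that

$$V_k\le\eta_k,\qquad \|x_k-x_0\|\le\frac{\kappa}{\theta}(m_0-m_k). \tag{12}$$

For $k=0$ this holds because $V_0=\|y_0-w_0\|=\eta_0$. Assume (12) for some $k$. By (4), $\kappa m_0/\theta<a$, so $x_k\in\operatorname{int}\mathbb B_a(x_0)$. Any step that can be made satisfies

$$\|x_{k+1}-x_k\|\le\kappa t\eta_k=\frac{\kappa}{\theta}(m_k-m_{k+1}), \tag{13}$$

and therefore preserves the second inequality in (12).

In case (II), we have $\|g_k\|\le\kappa V_k\le\kappa m_k$ and $(1+\sigma)\theta\le(1+\varepsilon)(1-3\varepsilon)<1$. Hence

$$\|z_k-x_0\|+\sigma\kappa V_k\le\frac{\kappa}{\theta}(m_0-m_k)+(1+\sigma)\kappa m_k\le\frac{\kappa}{\theta}m_0<a.$$

By Lemma 2.2, the step can be made and $\tilde V_{k+1}\le(1-\theta t)V_k$.

In case (I), property (H2) with $x=z=x_k$, $v=f(x_k)+u_k$ and $w=w_k$ provides a solution of (8). Every such solution has $x_{k+1}\in U_{x_k}$, by (13) and $\kappa\eta\le\rho$. From (8) and (H3),

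$$\tilde V_{k+1}=\|f(x_{k+1})-f(x_k)-A_k(x_{k+1}-x_k)\|\le\kappa\delta V_k\le(1-\theta t)V_k.$$

In both cases, the triangle inequality and (7) now give

$$V_{k+1}\le\tilde V_{k+1}+\|w_k-w_{k+1}\|\le\eta_{k+1}.$$

This completes the induction.

By (13) and (7), the sequence $\{x_k\}$ converges to a point $\bar x$ satisfying the first estimate in (11). For $k=0$, that estimate places $\bar x$ in $\operatorname{int}\mathbb B_a(x_0)$. Since $g_k\to0$, also $z_k\to\bar x$.

In case (II), (H3) and (9) imply

$$\|f(x_k)+u_k\|\le\|w_k\|+\|r_k\|+(D+\delta)\|g_k\|\le m_k-\eta_k+2V_k\le2m_k.$$

In case (I), the left-hand side is at most $\|w_k\|+\|r_k\|\le m_k$. This proves the second estimate in (11) and shows that $u_k\to-f(\bar x)$. Since the graph of $F$ is closed, $\bar x$ solves (1).

Finally, consider case (I) under the additional assumption, and let $s_k=x_{k+1}-x_k$. For $k\ge k_0$ we have $r_{k+1}=f(x_{k+1})-f(x_k)-A_ks_k$, so that

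$$\|s_{k+1}\|\le\kappa\min\{\delta,\omega(\|s_k\|)\}\,\|s_k\|.$$

If one of these steps is zero, the sequence is stationary from then on. Otherwise, summation gives

$$\|x_{k+1}-\bar x\|\le\frac{\kappa\,\omega(\|s_k\|)}{1-\kappa\delta}\,\|s_k\|. \tag{14}$$

For large $k$ the right-hand side is at most $\|s_k\|/2$, whence $\|s_k\|\le2\|x_k-\bar x\|$. Substituting this in (14) proves both higher-order claims. □

**Remark 2.4.** Theorem 1.1 follows from case (I); we may assume $y_0\neq0$. Under (A1), the number $R=\kappa\|y_0\|/(1-\kappa\delta)$ satisfies $R<a$ and $\|y_0\|+\delta R<b$. Choose $\kappa_1>\kappa$ close to $\kappa$, and $a_1\le a$, such that

$$\kappa_1\delta<1,\qquad \frac{\kappa_1\|y_0\|}{1-\kappa_1\delta}<a_1,\qquad b_1:=b-\|y_0\|-\delta a_1>0.$$

For $x_k\in\mathbb B_{a_1}(x_0)$, the mapping in (A2) differs from $G_{x_k,A_k}$ by the constant vector $f(x_0)-f(x_k)-A_k(x_0-x_k)$. By (A3), this vector has norm at most $\delta a_1$. Hence $\{A_k\}$ is a model at $x_k$ for the constants $a_1,b_1,\kappa_1,\delta$ and $\rho=\infty$.

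With these constants, $w_k=0$ for all $k$, so the iterates satisfy (2). Also $m_k=(1-\theta)^k\|y_0\|$, and $1-\theta$ can be taken arbitrarily close to $\kappa\delta$. The higher-order r-rates of Theorem 1.1 become q-rates. Case (I) uses only familiar arguments; the substantial extension is case (II).

**Remark 2.5.** Condition (H1) cannot be weakened in either case. Take $X=Y=\mathbb R$, $F\equiv\{0\}$, $x_0=0$, $f(x)=y_0+(1/\kappa-\delta)x$ and the model $\{1/\kappa\}$. If $\kappa\delta<1$, the only root lies at distance $\kappa|y_0|/(1-\kappa\delta)$ from $x_0$. If $\kappa\delta=1$, there is no root.

The given norms need not be smooth, and changing them costs nothing in (H1).

**Corollary 2.6.** *Let $X$ and $Y$ be superreflexive, let (H1) hold, and suppose that every $z\in\mathbb B_a(x_0)$ has a model contained in a fixed ball $\mathbb B_D(\bar A)$. Then, with suitable equivalent norms and constants, the iteration of case (II) converges r-linearly to a solution of (1) in the interior of the original ball $\mathbb B_a(x_0)$. The rate depends only on the two spaces and on $a,b,\rho,\kappa,\delta,D,\|y_0\|$.*

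**Proof.** By Pisier's theorem, the two spaces have equivalent $p$-smooth norms with a common $p$. In either space, let $|\cdot|\ge\|\cdot\|$ be such a norm, with constant $K$. For $\Lambda>0$, define a norm by

$$\|x\|_\Lambda^p=\inf_v\big\{\|x-v\|^p+\Lambda^p|v|^p\big\}.$$

Hölder's inequality gives $\|x\|_\Lambda\le\|x\|\le(1+\Lambda^{-p'})^{1/p'}\|x\|_\Lambda$. Replacing $v$ by $v\pm h$ and applying (3) to $|\cdot|$, we obtain

$$\|x+h\|_\Lambda^p+\|x-h\|_\Lambda^p\le2\|x\|_\Lambda^p+2K\Lambda^p|h|^p.$$

Bounding $\|x-h\|_\Lambda^p$ from below by the subgradient inequality at $x$ shows that $\|\cdot\|_\Lambda$ is $p$-smooth.

Thus, for every $\gamma>1$, rescaling gives $p$-smooth norms on $X$ and $Y$ lying between $\|\cdot\|$ and $\gamma\|\cdot\|$. The new balls are contained in the old ones. The models remain models with the same $a,b,\rho$ and with $\gamma\kappa,\gamma\delta,\gamma D$ in place of $\kappa,\delta,D$. The norm of $y_0$ grows by a factor of at most $\gamma$. For $\gamma$ close to one, (H1) persists and Theorem 2.3 applies. □

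## 3 Some special cases

We first take the models from Clarke's generalized Jacobian $\bar\partial f$. The next theorem gives one answer to the question raised in [4]. Once the steps are relaxed, the conventional pointwise regularity assumption, imposed uniformly on a large enough ball, suffices for semilocal convergence. Neither semismoothness nor a small diameter of $\bar\partial f$ is needed.

**Theorem 3.1.** *Let $X$ and $Y$ be Euclidean spaces, let $f$ be locally Lipschitz, and let $\kappa_0\ge0$ satisfy $\kappa_0\|y_0\|<a$. Suppose that for all*

$$z\in\mathbb B_a(x_0),\qquad v\in S\cap(f(z)+F(z)),\qquad A\in\bar\partial f(z),$$

*the mapping $G_{z,A}$ is metrically regular at $z$ for $v$ with modulus at most $\kappa_0$. Let $\kappa_0<\kappa<a/\|y_0\|$. Then, for all sufficiently small $\rho>0$, case (II) holds with $\delta=0$, $b=\rho$ and the models*

$$\mathcal T(z)=\operatorname{co}\bigcup_{x\in\mathbb B_\rho(z)}\bar\partial f(x).$$

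*Consequently, the iteration converges r-linearly to a solution of (1) in $\operatorname{int}\mathbb B_a(x_0)$.*

**Proof.** Condition (H1) is clear. For $\rho\le1$, the sets $\mathcal T(z)$ are uniformly bounded. Clarke's mean value theorem [7, Proposition 2.6.5] gives $f(x)-f(z)\in\mathcal T(z)(x-z)$ for $x\in\mathbb B_\rho(z)$. This is (H3) with $\delta=0$.

Suppose that (H2) fails along a sequence $\rho_i\to0$, for data $z_i,A_i,x_i,v_i,w_i$. Passing to a subsequence, we may assume that

$$z_i,x_i\to z,\qquad A_i\to A,\qquad v_i,w_i\to v\in S.$$

Closedness of the graph of $F$ gives $v\in f(z)+F(z)$. The mapping $\bar\partial f$ is upper semicontinuous with compact convex values, so $A\in\bar\partial f(z)$.

Put $G=G_{z,A}$ and fix $\kappa_1\in(\kappa_0,\kappa)$. There are neighborhoods $U$ of $z$ and $W$ of $v$ with the following property: whenever $x\in U$, $v'\in G(x)$ and $w\in W$, the set $G^{-1}(w)$ contains a point within distance $\kappa_1\|w-v'\|$ of $x$.

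Write $G_{z_i,A_i}=G+\phi_i$. The affine functions $\phi_i$ tend to zero uniformly on bounded sets, and their Lipschitz constants $L_i=\|A_i-A\|$ tend to zero. Take $i$ so large that $\kappa_1\le\kappa(1-\kappa_1L_i)$, $\mathbb B_{\rho_i}(x_i)\subset U$, and $w_i-\phi_i(\mathbb B_{\rho_i}(x_i))\subset W$.

We now use the Lyusternik–Graves iteration. Starting from $\xi_0=x_i$ and $v_i-\phi_i(x_i)\in G(x_i)$, choose successively $\xi_{j+1}\in G^{-1}(w_i-\phi_i(\xi_j))$ with

$$\|\xi_{j+1}-\xi_j\|\le(\kappa_1L_i)^j\kappa_1\|w_i-v_i\|.$$

These bounds sum to at most $\kappa\|w_i-v_i\|\le\rho_i$, so the construction stays in $\mathbb B_{\rho_i}(x_i)$ and can be continued. The limit $x'$ satisfies $w_i\in G_{z_i,A_i}(x')$ and $\|x'-x_i\|\le\kappa\|w_i-v_i\|$. This contradicts the choice of the data. □

The radius $\rho$ in Theorem 3.1 comes from a compactness argument and is not explicit. The plain semismooth Newton iteration can fail under the same assumptions, as Kummer's example in [4, Example 2] shows.

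In the two examples below, the models are explicit and subscripts denote coordinates. The first shows that the extension is strict, even for an elementary equation.

**Example 3.2.** Let $X=Y=\mathbb R^2$ be Euclidean with standard basis $e_1,e_2$. Take the starting point $0$, $F\equiv\{0\}$, $D\ge2$, and

$$f(\xi)=y_0+\xi+D|\xi_2|e_1.$$

The set $\{I+\lambda e_1e_2^T:|\lambda|\le D\}$ is a model at every point, with $\delta=0$, $\kappa=1+D$ and $b=\rho=\infty$. Theorem 2.3 therefore applies whenever $a>(1+D)\|y_0\|$.

However, no operator $A$ satisfies (A2) and (A3) at the starting point with $\kappa\delta<1$, whatever the radii. Suppose that one does. Its least singular value $\nu$ then satisfies $\nu\ge1/\kappa>\delta$. Put $B=A-I$. By homogeneity, (A3) in the directions $\pm\xi$ gives

$$\|B\xi\|^2+D^2\xi_2^2+2D|\xi_2|\,|\langle B^Te_1,\xi\rangle|<\nu^2\quad\text{whenever }\|\xi\|=1.$$

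Taking $\xi=e_2$ shows that $\nu>2$. Both $\|B\xi\|$ and $\|B^Te_1\|$ are at least $\nu-1$. Choose a unit vector $\xi$ making an angle of at most $\pi/4$ with each of the lines spanned by $e_2$ and $B^Te_1$. The left-hand side is then at least

$$(\nu-1)^2+D^2/2+D(\nu-1)\ge\nu^2+1,$$

a contradiction.

**Example 3.3.** Let $F=N_Q$ be the normal cone mapping of a closed box $Q\subset\mathbb R^n$, and let

$$f(\xi)=M\xi+(\varphi_1(\xi_1),\dots,\varphi_n(\xi_n)).$$

Assume that each $\varphi_i$ is nondecreasing and $D$-Lipschitz, and that $M$ is a P-matrix, that is,

$$\nu:=\min_{\|s\|=1}\max_i s_i(Ms)_i>0.$$

Let $\mathcal T=\{M+\operatorname{diag}(\lambda):\lambda\in[0,D]^n\}$. Then (H3) holds with $\delta=0$. Each $A\in\mathcal T$ is a P-matrix, so $A+N_Q$ is surjective [9, Section 3.5]. If $(s,h)$ is the difference of two points of $\operatorname{gph}N_Q$, then $s_ih_i\ge0$ for every $i$. Hence

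$$\nu\|s\|^2\le\max_is_i(As+h)_i\le\|s\|\,\|As+h\|.$$

Thus (H2) holds with $\kappa=1/\nu$ and $b=\rho=\infty$.

Take $\bar A=M$, $\theta=1/2$ and $a>2\kappa\|y_0\|$. From any starting point in $Q$, the residual falls below $\epsilon\|y_0\|$, for $0<\epsilon<1$, within $O\big((1+D/\nu)^2\log(2/\epsilon)\big)$ steps. The test is explicit: $\lambda_i$ is the projection of $\mu^2g_i/r_i$ onto $[0,D]$, and is arbitrary if $r_i=0$.

## 4 Nonsmooth inequalities and lower bounds

A single inequality is enough to show the role of the space $X$. Throughout this section, $Y=\mathbb R$, $x_0=0$, $y_0=1$, $\delta=0$ and $b=\rho=\infty$. The model at every point is the ball $\mathbb B_D(0)\subset X^*$, so (H3) holds for every $D$-Lipschitz function $f$.

In general Banach spaces, even the existence assertion of Corollary 2.6 fails, and it fails for every value of $\kappa D$ above one.

**Example 4.1.** Let $X=\ell_1$, $D=1$, $\kappa>1$ and

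$$f(x)=1+\|x\|,\qquad F(x)=[-\|x\|,\infty).$$

Then $f(x)+F(x)=[1,\infty)$ for every $x$, so (1) has no solution. Yet (H1) holds for $a>\kappa$.

To verify (H2), take $v\in G_{z,A}(x)$. If $w\ge v$, let $x'=x$. Otherwise put $\tau=v-w$ and $s=\pm\kappa\tau e_n$, with the sign chosen so that $\langle A,s\rangle\le0$. The coordinates of $x$ tend to zero, so $\|x+s\|\ge\|x\|+\tau$ for large $n$. Thus $w\in G_{z,A}(x+s)$ and $\|s\|=\kappa|w-v|$.

For the lower bounds, let $\kappa=1$. A *linearization method* starts at $(0,0)\in\operatorname{gph}F$. At step $k$ it selects, by any rule, a pair $(x,u)\in\operatorname{gph}F$ with $x\in\operatorname{span}\{x_0,\dots,x_k\}$, a functional $A\in X^*$ and a number $c$. It then receives a *reply* $(x_{k+1},u_{k+1})\in\operatorname{gph}F$ satisfying

$$\langle A,x_{k+1}-x\rangle+u_{k+1}-u=c,\qquad \|x_{k+1}-x\|\le|c|. \tag{15}$$

The method has no control over which solution of (15) is returned. The iterations of Section 2 are of this kind, with null steps corresponding to $c=0$.

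**Theorem 4.2.** *Suppose that either*

*(a) $X$ is not superreflexive, $D=4$, and $N$ is any positive integer; or*

*(b) $X=\ell_p$ with $1<p\le2$, $D\ge1$, and $N=\lfloor D^{p'}\rfloor$.*

*Then there is a solvable problem (1), satisfying (H2) and (H3) with the data above for every $a>0$, such that every linearization method can be given replies for which*

$$\operatorname{dist}(0,f(x)+F(x))=1\quad\text{for all }x\in\operatorname{span}\{x_0,\dots,x_N\}.$$

**Proof.** Let $E\subset X$ be a finite-dimensional subspace, and let $h$ be a $D$-Lipschitz function with $h(0)=0$. Both will be specified below. Put

$$f(x)=1+h(x),\qquad F(x)=\big[-h(x)-(2D+1)\operatorname{dist}(x,E),\ \infty\big).$$

Since $X$ is infinite-dimensional, $E\ne X$ and the problem is solvable. On $E$, the residual equals one.

For every $x$ there is a unit vector $d$ such that

$$\operatorname{dist}(x+\tau d,E)=\operatorname{dist}(x,E)+\tau\quad\text{for all }\tau\ge0.$$

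For $x\notin E$, normalize the difference between $x$ and a nearest point of $E$. For $x\in E$, use any vector obtained in this way. If $\|A\|\le D$, the left endpoint of $G_{z,A}(x+\tau d)$ lies at least $\tau$ below that of $G_{z,A}(x)$. This proves (H2) with $\kappa=1$.

It remains to keep the first $N$ replies in $E$. We shall construct, as the method runs, subspaces $E_k\subset E$ containing $x_0,\dots,x_k$, with $E_0=\{0\}$ and the following property for $k<N$:

(P) For each $x\in E_k$ there is $v\in E$ with $\|v\|\le1$ such that $h(x\pm\tau v)\ge h(x)+\tau$ for all $\tau\ge0$ and both signs.

Given a query $(x,u,A,c)$ with $x\in E_k$, take such a $v$ and put $E_{k+1}=E_k+\mathbb Rv$. If $c\ge0$, reply with $(x,u+c)$. If $c<0$, choose $s=\pm|c|v$ with $\langle A,s\rangle\le0$, and reply with $(x+s,\,u+c-\langle A,s\rangle)$. This pair satisfies (15). It lies in $\operatorname{gph}F$ because

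$$u+c-\langle A,s\rangle\ge-h(x)-|c|\ge-h(x+s).$$

In case (b), take $E=\operatorname{span}\{e_1,\dots,e_N\}$ and let $h(x)$ be the sum of the absolute values of the first $N$ coordinates of $x$. Its Lipschitz constant is $N^{1/p'}\le D$. Property (P) holds with $E_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $v=e_{k+1}$.

In case (a), we use James's characterization [14]. If $X$ is not superreflexive, then for every $n$ and every $\vartheta\in(0,1)$ there are $v_1,\dots,v_n$ and $v_1^*,\dots,v_n^*$ in the unit balls of $X$ and $X^*$ such that $\langle v_i^*,v_j\rangle$ equals $\vartheta$ for $i\le j$ and $0$ for $i>j$. Take $n=2^N$ and $\vartheta=3/4$, and put

$$\psi_i=(2v_i^*-v_1^*)/\vartheta,\qquad h(x)=\max_i\langle\psi_i,x\rangle,\qquad E=\operatorname{span}\{v_1,\dots,v_n\}.$$

Then $\|\psi_i\|\le4$, and $\langle\psi_i,v_j\rangle$ equals $1$ for $i\le j$ and $-1$ for $i>j$.

At step $k$ we maintain a partition of $\{1,\dots,n\}$ into intervals whose lengths are powers of two and at least $2^{N-k}$. Functionals $\psi_i$ with indices in the same interval are required to agree on $E_k$. Initially there is one interval.

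Given $x\in E_k$ with $k<N$, choose an interval on which the maximum defining $h(x)$ is attained, and split it into halves. Let $j$ be the last index of the left half. Among the maximizing functionals, some take the value $1$ at $v_j$ and some take the value $-1$. Hence (P) holds with $v=v_j$. The value $\langle\psi_i,v_j\rangle$ is constant on each interval of the refined partition, so this partition has the required properties for $E_{k+1}$. □

To compare this with Section 2, take $a>2$ and $\theta=1/2$. On $\ell_p$, formulas (5) and (11) show that the iteration halves the residual within $C_p(1+D)^{p'}$ steps, whatever the replies, where $C_p$ depends only on $p$. By part (b), the exponent $p'$ cannot be lowered. In particular, the quadratic dependence on $\kappa D$ in Hilbert spaces is optimal in this setting.

By part (a) and Corollary 2.6, for the problems of this section, the number of steps needed to halve the residual can be bounded in terms of $X$ and $D$ alone if and only if $X$ is superreflexive.

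These lower bounds concern the least favorable replies permitted by the regularity estimate. They do not cover methods that compute nearest solutions of the linearized inclusions. We also do not know whether the superreflexivity of $Y$ in Corollary 2.6 can be dropped.
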